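\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\par\nopagebreak}
\begin{document}

\begin{center}
{\large\bf Information capacities of mean-, fluctuation- and synchrony-driven\\
ensembles of integrate-and-fire neurons}

\medskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
An ensemble of neurons can be driven through the mean of its input, the size of the input fluctuations, or their synchrony. We determine how the Shannon capacity of each channel grows with the ensemble size $N$. The neurons are identical, uncoupled, leaky integrate-and-fire neurons with a refractory period. They receive white noise with bounded time-dependent parameters, and their exact spike times are observed over a fixed interval. The main result concerns synchrony. If only the input correlation is modulated, within $[0,s]$ for a fixed $0<s<1$, every single spike train is independent of the message. Nevertheless the capacity lies between $cN/\sqrt{\log N}$ and $CN(\log\log N)^6/\sqrt{\log N}$. The loss of $\sqrt{\log N}$ occurs because the common noise which carries the message also randomizes the time scale on which it can be read. Without common noise, the mean has capacity of order $\sqrt N$ and the fluctuation has capacity of order $N$, with an explicit sharp number of nats per spike. All three orders can be attained in one trial by time division.
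\end{abstract}

\section{Introduction}

Which features of the activity of a neuronal population carry its message is a central question of neuroscience. The firing rate is the classical candidate. Recordings in motor and visual cortex indicate that synchrony is also modulated by behavior, sometimes with little change of rate \cite{Riehle,Fries} (see \cite{Salinas} for a review). It has been proposed that the two are multiplexed \cite{Lankarany}.

Much of the theory uses integrate-and-fire (IF) neurons driven by white noise. In linear response, a modulation of the mean input at frequency $\omega$ is attenuated like $\omega^{-1/2}$, whereas a modulation of the variance is not attenuated \cite{Brunel,Lindner,Silberberg}. The information transmitted by these two kinds of modulation has been compared for prescribed classes of signals \cite{Herfurth}. Correlations have been studied mainly as a cause of saturation in rate codes \cite{Zohary,Moreno}, or through expansions for short time windows \cite{Panzeri}.

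Hasegawa \cite{Hasegawa} put the three quantities on an equal footing. He applied mean-, fluctuation- and synchrony-driven inputs to a finite ensemble of rate neurons, and argued from moment equations and independent component analysis that they may carry independent information. This leaves open how much information each can carry. An answer must take account of every time course of the input and every way of reading the spikes.

The purpose of this paper is to give that answer for the IF ensemble, the spiking model with which \cite{Hasegawa} compares its results. For $N$ identical uncoupled neurons, bounded inputs and a fixed observation time, the capacities are
\[
\mathcal C_\mu\asymp N^{1/2},\qquad
\mathcal C_S=\frac{N}{(\log N)^{1/2+o(1)}},\qquad
\mathcal C_\gamma\asymp N
\]
for mean, synchrony and fluctuation. The first and last refer to independent noise, and the second to an input correlation bounded away from one. Thus synchrony, which is invisible in any one neuron, conveys far more than the mean. It nevertheless falls short of a fixed amount per spike.

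Informally, the reason is as follows. Synchrony is read from neighboring spikes, so the message must vary on the scale of the local spacing between the spikes of the ensemble. The common noise multiplies the local spike density by a random factor on each of about $\log N$ time scales. The spacing is therefore spread over about $\sqrt{\log N}$ octaves. A bounded signal has bounded total energy over all octaves, so it can serve only a fraction $1/\sqrt{\log N}$ of the spikes. Weaker synchrony narrows the spread, but it weakens the signal by more.

Section 2 gives the model, the theorems and some basic estimates. Section 3 treats the three kinds of input in turn, and then their coexistence. Section 4 compares the results with earlier work, and Section 5 concludes. The longer lemmas are proved in the appendices.

\section{Formulation}

\subsection{Adopted model}

The voltage of neuron $i=1,\dots,N$ obeys
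\begin{equation}\label{model}
dv_i=[-\lambda v_i+\mu(t)]\,dt+\sqrt{\gamma(t)}\Big[\sqrt{S(t)}\,dW_0+\sqrt{1-S(t)}\,dW_i\Big],
\end{equation}
where $\lambda\ge0$ and $W_0,\dots,W_N$ are independent Brownian motions. When $v_i$ reaches $\theta$ the neuron fires. It is then held at $v_r<\theta$ for a time $\tau_r>0$ and released. Initially $v_i=v_r$. The output $Y$ consists of the $N$ labelled spike trains on $[0,T]$.

An \emph{input} is a triple of measurable functions with
\[
\mu(t)\in[\mu_-,\mu_+],\qquad \gamma(t)\in[\gamma_-,\gamma_+],\qquad S(t)\in[0,s],
\]
where $\mu_-<\mu_+$, $0<\gamma_-<\gamma_+$ and $0<s<1$. The sender chooses it at random, independently of the noise.

Information is measured in nats, and $D(\cdot\|\cdot)$ is relative entropy. Positive constants $c,C$ depend only on the parameters above and may change from line to line. Throughout, $N$ is large, $\Lambda=\log N$ and $\ell=\log\log N$.

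\subsection{Capacities}

Let $\mathcal C_\mu$ be the supremum of $I(\mu;Y)$ over all laws of $\mu$, with $\gamma$ fixed and $S=0$. Define $\mathcal C_\gamma$ in the same way, with $\mu$ fixed and $S=0$. Let $\mathcal C_S$ be the supremum of $I(S;Y)$, with $\mu$ and $\gamma$ fixed. These are Shannon capacities per trial for independent repeated trials. Let $\bar n$ denote the expected total number of spikes.

\begin{theorem}[mean]\label{thm1}
$c\sqrt N\le\mathcal C_\mu\le C\sqrt N$.
\end{theorem}

\begin{theorem}[fluctuation]\label{thm2}
Put
\[
\kappa=z-1-\log z,\qquad z=\frac{\gamma_+\log(\gamma_+/\gamma_-)}{\gamma_+-\gamma_-}.
\]
If $S=0$, every law of $(\mu,\gamma)$ satisfies $I(\mu,\gamma;Y)\le\kappa\bar n+CN^{2/3}\log N$. Conversely, for fixed $\mu,S,N$ and any $\varepsilon>0$, some law of $\gamma$ gives $I(\gamma;Y)\ge\kappa\bar n-\varepsilon$. In particular $cN\le\mathcal C_\gamma\le CN$.
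\end{theorem}

\begin{theorem}[synchrony]\label{thm3}
\[
\frac{cN}{\sqrt{\log N}}\le\mathcal C_S\le\frac{CN(\log\log N)^6}{\sqrt{\log N}} .
\]
\end{theorem}

\subsection{Reduction to Brownian motion}

Fix an input. Put $X_i=e^{\lambda t}(\theta-v_i)$ and measure time by the clock $\int_0^te^{2\lambda u}\gamma(u)du$. We again write $t$ and $T$ for the new time and horizon. Outside refractory periods, with new independent Brownian motions,
\begin{equation}\label{X}
dX_i=b(t)\,dt+dZ_i,\qquad Z_i=w+\int\!\sqrt{1-S}\,dW_i,\qquad w=\int\!\sqrt S\,dW_0 ,
\end{equation}
where $b$ is deterministic and $|b|\le C$. A neuron fires when $X_i=0$. While refractory and at release it has $d\le X_i\le C$, where $d=\theta-v_r$. It fires at most $C$ times.

Each $Z_i$ is a standard Brownian motion, so the law of one neuron does not depend on $S$. Given the common noise $w$, the neurons are independent and identically distributed. We use the new clock unless stated otherwise, and extend inputs beyond $T$ when convenient. Let $k(x,t)=x(2\pi t^3)^{-1/2}e^{-x^2/2t}$.

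\begin{lemma}\label{fp}
Let $f$ be the density of the first zero of $x+B(t)+W(t)$, where $W$ is a Brownian motion, $B(0)=0$ and $|B'|\le C$. Consider times up to $C$.

(a) For all $x>0$, $f(t)\le Ct^{-1}e^{-2x^2/(5t)}$.

(b) For $c\le x\le C$, $f(t)\asymp k(x,t)$. Moreover $|f(t)-f(u)|\le C\sqrt{t-u}\,t^{-2}k(x,t)$ for $u<t$.

(c) For such $x$, if $\bar f$ belongs to another such function $\bar B$ and $|B-\bar B|\le\delta$, then $|f(t)-\bar f(t)|\le C\sqrt\delta\,t^{-1}k(x,t)$.

(d) A neuron of the ensemble has firing rate at most $C$, and $\Prob(X(t)\le x)\le Cx^2$. For $x\le c$, the density of $X(t)$ is at most $Cx$. For $x\le c$ and $t$ bounded away from $0$, we have $\Prob(\text{no spike before }t,\ X(t)\le x)\ge cx^2$.
\end{lemma}

\begin{lemma}\label{stab}
Use the original time and let $S=0$. Suppose that the primitives of $\mu-\bar\mu$ and $\gamma-\bar\gamma$ are bounded by $\delta\le1$. The corresponding laws $P,\bar P$ of one spike train $(t_j)$ satisfy
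\[
\log\frac{dP}{d\bar P}=\sum_j\log\frac{\gamma(t_j)}{\bar\gamma(t_j)}+R,\qquad \E_PR^2\le C\delta .
\]
If $\gamma=\bar\gamma$, then $|R|\le C$. The firing rate has the form $\gamma(t)\varrho(t)$, where $\varrho$ is bounded and H\"older continuous with exponent $1/2$, uniformly over inputs.
\end{lemma}

Both lemmas are proved in Appendix A.

\subsection{Gaussian tools}

We use the following published results. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

(G1) \emph{Hypercontractivity} \cite{Nelson}. If $\mathcal A,\mathcal A'$ are determined by $Z_i,Z_j$ respectively, with $i\ne j$, then $\Prob(\mathcal A\cap\mathcal A')\le[\Prob(\mathcal A)\Prob(\mathcal A')]^{1/(1+s)}$.

(G2) \emph{Ehrhard's inequality} \cite{Ehrhard}. For a Gaussian measure $P$, convex Borel sets $U,V$ and $0<a<1$,
\[
\Phi^{-1}P(aU+(1-a)V)\ge a\,\Phi^{-1}P(U)+(1-a)\,\Phi^{-1}P(V).
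\]
The same holds with $\log$ in place of $\Phi^{-1}$.

(G3) \emph{The Brascamp--Lieb inequality} \cite{BL}. Multiplying a Gaussian measure by a log-concave function and normalizing does not increase the variance of a linear functional.

(G4) A log-concave density on the line with maximum $M$ is at least $M/2$ at its median. Its mass farther than $j/M$ from the median is at most $Ce^{-cj}$ \cite{LV}. Like any density bounded by $M$, it has variance at least $1/(12M^2)$.

We also use two elementary facts about information. First, $I\le\sup_xD(P_x\|Q)$ for any channel $x\mapsto P_x$ and any law $Q$. Second, the information in a fair bit is at least a constant times the squared Hellinger distance between the two output laws.

\section{Capacity Calculations}

\subsection{Mean-driven inputs}

Use the original time, and cut it into blocks of length $\delta=N^{-1/2}$. Choosing $\bar\mu=\mu_+$ or $\mu_-$ on each block, we can track the primitive of any $\mu$ to within $C\delta$. Lemma~\ref{stab} gives
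\[
D(P\|\bar P)=\E_P[R+e^{-R}-1]\le C\delta .
\]
Let $Q$ be the uniform mixture of the at most $e^{C/\delta}$ laws $\bar P^{\otimes N}$. Then $I\le C/\delta+CN\delta\le C\sqrt N$.

For the lower bound, fix a window bounded away from time $0$. Let independent fair bits select $\mu_+$ or $\mu_-$ on its blocks. Given the earlier bits, the number of spikes in a block is binomial with parameters $N$ and $q_\pm\le C\delta$.

Drive a neuron with the same noise under both choices. If it fires in the block under $\mu_-$, it also fires under $\mu_+$. In the second half of the block its free path under $\mu_+$ is lower by at least $c_1\delta$. By Lemma~\ref{fp}(d), it starts the block in $[c\sqrt\delta,\sqrt\delta]$ with probability at least $c\delta$. From there, under $\mu_-$, it first reaches the level $c_1\delta$ in the third quarter of the block with probability at least $c$. It then avoids $0$ for the rest of the block with probability at least $c\sqrt\delta$, by comparison with a constant drift.

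Hence $q_+-q_-\ge c\delta^{3/2}$, so $N(\sqrt{q_+}-\sqrt{q_-})^2\ge c$. The two binomial laws are at Hellinger distance at least $c$. Summing over blocks by the chain rule proves Theorem~\ref{thm1}. \qed

\subsection{Fluctuation-driven inputs}

Again use the original time. Every random variable $\Gamma\in[\gamma_-,\gamma_+]$ satisfies
\begin{equation}\label{kappa}
\E[\Gamma\log(\Gamma/\E\Gamma)]\le\kappa\,\E\Gamma ,
\end{equation}
with equality for the law on $\{\gamma_-,\gamma_+\}$ with mean $z\gamma_-$. To see this, bound $x\log x$ by its chord and optimize over the mean.

Let $\bar\mu,\bar\gamma$ be the averages of $\mu,\gamma$ on blocks of length $\delta$, rounded to precision $\delta$ within their ranges. By Lemma~\ref{stab}, and (\ref{kappa}) on each block,
\[
D(P\|\bar P)\le\int\varrho\gamma\log\frac{\gamma}{\bar\gamma}\,dt+C\sqrt\delta\le\kappa\int\varrho\gamma\,dt+C\sqrt\delta .
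\]
Mixing over the possible pairs $(\bar\mu,\bar\gamma)$ gives $I\le\kappa\bar n+CN\sqrt\delta+C\delta^{-1}\log(1/\delta)$. Take $\delta=N^{-2/3}$.

Conversely, give $\gamma$ independent values $\Gamma$ on the blocks, with the extremal law. Let $\delta\to0$ with $N$ fixed. By (G1), two neurons fire in the same block with probability $O(\delta^{2/(1+s)})=o(\delta)$. Given the input so far, the probability of a spike in a block is therefore $N\delta\Gamma\varrho+o(\delta)$, uniformly. Here $\varrho$ is evaluated at the start of the block and does not depend on $\Gamma$.

This binary observation conveys $N\delta\varrho\,\kappa\,\E\Gamma+o(\delta)$ nats. The sum over blocks is $\kappa\bar n+o(1)$. Since $cN\le\bar n\le CN$ by Lemma~\ref{fp}, Theorem~\ref{thm2} follows. \qed

\subsection{Synchrony-driven inputs: the lower bound}\label{lower}

Fix a window $[t_1,t_2]$ with $t_1>0$. We use only the first spike of each neuron. On successive blocks a fair bit selects $S=0$ (\emph{off}) or $S=s$ (\emph{on}). The length of each block is chosen from the earlier bits.

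We show that, whatever the input before a time $t$ of the window, there is $\rho\in[N^{-C},CN^{-1/2}]$ such that the block $(t,t+3\rho^2]$ conveys at least $c\rho^2N/\sqrt\Lambda$ nats. The chain rule then gives the lower bound of Theorem~\ref{thm3}.

\step{A. Choice of the block length}
Put
\[
G_\rho(w)=\Prob(\text{no spike before }t,\ X_1(t)\le\rho\mid w),\qquad
H_\rho(y)=\frac{e^y\,\Prob(G_\rho\ge e^y)}{\E G_\rho}.
\]
The event defining $G_\rho$ is a convex set of paths. By (G2), both $\Phi^{-1}(G_\rho)$ and $\log G_\rho$ are concave in $w$. By (G2) for the law of $w$, their tail functions are log-concave. So $H_\rho$ is a log-concave probability density.

The mass of $H_\rho$ below $-\Lambda$ is $\E\min(G_\rho,1/N)/\E G_\rho$, which is continuous in $\rho$. It is less than $1/2$ at $\rho=CN^{-1/2}$, because $\E G_\rho\asymp\rho^2$. It exceeds $1/2$ at $\rho=N^{-C}$, because (G1) gives
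\[
\E(G_\rho-1/N)_+\le N\,\E G_\rho^2\le N(\E G_\rho)^{2/(1+s)} .
\]
Choose $\rho$ so that $-\Lambda$ is the median.

In the variable $x=\Phi^{-1}(e^y)$ the density becomes $\varphi(x)\Prob(\Phi^{-1}G_\rho\ge x)/\E G_\rho$. Its variance is at most $1$ by (G3). By (G4) its value at the median $x_N=\Phi^{-1}(1/N)$ is at least $c$. Changing back,
\begin{equation}\label{eta}
\eta:=H_\rho(-\Lambda)\ge c\,\frac{\Phi(x_N)}{\varphi(x_N)}\ge\frac{c}{\sqrt\Lambda}.
\end{equation}
Put $p=N\rho^2\eta$. It suffices to show that the block conveys $cp$ nats.

\step{B. The profile near threshold}
For an integer $l\ge1$ let $M_l=\sup H_{l\rho}$. Since $G_\rho\le G_{l\rho}$, we have $H_\rho\le Cl^2H_{l\rho}$. By (G4), half the mass of $H_\rho$ therefore lies in an interval of length $C\log(2l)/M_l$. Since $H_\rho\le2\eta$, this gives $M_l\le C\eta\log(2l)$. Consequently
\begin{equation}\label{tails}
\Prob(NG_\rho\ge1)\ge cp,\qquad \Prob(NG_{l\rho}\ge g)\le Cl^3p/g\quad(g>0).
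\end{equation}
Call $w$ \emph{regular} if $NG_\rho\ge1$, $|w(t)|\le N^{1/4}$, and $NG_{l\rho}\le C_*l^5$ for all $l$. For a large constant $C_*$, this has probability at least $cp$.

Given $w$, the endpoint of the free path is Gaussian with variance of order one. The probability of survival given that endpoint increases with the endpoint. For regular $w$, a shift by $\rho$ changes the Gaussian density on $[0,\rho]$ by a factor $1+o(1)$. Hence $G_{2\rho}-G_\rho\ge G_\rho/2$. With conditional probability at least $c$, two neurons that have not fired thus lie in $(\rho,2\rho]$ at time $t$.

\step{C. A test for close pairs}
Let $\mathcal E$ be the event that the block contains at most $n$ first spikes, two of which lie in its middle third and within $\varepsilon\rho^2$ of each other. The constants $n,\varepsilon$ are chosen below.

Suppose the block is off. Given $w$, let $q$ be the probability that one neuron has its first spike in the block. From position $x$, this probability is at least $ce^{-x^2/(5\rho^2)}$. By Lemma~\ref{fp}(a), the conditional spike density on the middle third is then at most $Cq/\rho^2$. So
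\[
\Prob_{\rm off}(\mathcal E\mid w)\le C\varepsilon\binom N2q^2\,\Prob\big({\rm Bin}(N-2,q)\le n-2\big)\le C\varepsilon\min(n,Nq)^2 .
\]
Since $q\le C\sum_le^{-cl^2}G_{l\rho}$, (\ref{tails}) gives $\Prob(Nq\ge g)\le Cp/g$. Therefore
\begin{equation}\label{off}
\Prob_{\rm off}(\mathcal E)\le C\varepsilon np .
\end{equation}

Suppose the block is on. Two neurons starting in $(\rho,2\rho]$ produce the required close pair with probability at least $c\varepsilon^a$, where
\[
a=\frac{\pi}{2\arccos(-s)}<1 .
\]
This holds for each small $\varepsilon$ once $N$ is large, and is shown in Appendix C.

Given a regular past, let $\zeta\rho$ be the largest displacement of $w$ in the block. Given $w$, the number of first spikes in the block is binomial with mean at most $C(1+\zeta)^6$. As $\zeta$ has Gaussian tails, all moments of this number are bounded. For every $j$ we obtain
\[
\Prob_{\rm on}(\mathcal E)\ge\Prob(\text{regular})\,(c\varepsilon^a-C_jn^{-j}).
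\]
Take $n=\lceil\varepsilon^{-(1-a)/2}\rceil$, then $j$ large, then $\varepsilon$ small. Comparison with (\ref{off}) gives $\Prob_{\rm on}(\mathcal E)\ge2\Prob_{\rm off}(\mathcal E)$ and $\Prob_{\rm on}(\mathcal E)\ge cp$. The indicator of $\mathcal E$ therefore conveys at least $cp$ nats. \qed

\subsection{Synchrony-driven inputs: the upper bound}

Fix $S$. We construct a description of the trial, together with a reference law $Q$ for it which does not depend on $S$, and bound the relative entropy. We call a contribution \emph{negligible} if it is $O(N/\sqrt\Lambda)$.

Three lemmas are needed. The first says that past synchrony spreads out the local spike density. With $S=0$ at negative times, put
\[
A(t)=\int_{u_1}^{u_0}S(t-u)\,\frac{du}{u},\qquad u_1=N^{-1/5},\quad u_0=N^{-1/10}.
\]

\begin{lemma}\label{anti}
Let $N^{-C}\le\rho\le N^{-1/10}$ and $G=\Prob(X_1(t)\le\rho\mid w)$. For all $y$ and all $\beta\ge1$,
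\[
\E[G;\ y\le\log G\le y+\beta]\le\frac{C\beta\rho^2}{\sqrt{1+A(t)}} .
\]
\end{lemma}

The proof is in Appendix B. The second lemma gives the price of reading part of a Brownian path.

\begin{lemma}\label{read}
Let a Brownian motion $Z$ and a standard normal vector $\xi$ be jointly Gaussian, with ${\rm Cov}(\xi,\int h\,dZ)=\Psi^*h$ and $\|\Psi\|\le\sqrt s$. Read finitely many groups of coefficients $\int h\,dZ$ from a fixed orthonormal basis, choosing each group from the earlier values. Let $\mathcal R$ be the record and $\mathcal H$ the set of basis functions read. For any other $\Psi'$ of norm at most $\sqrt s$,
\[
\E\,D\big({\rm Law}_\Psi(\mathcal R\mid\xi)\,\|\,{\rm Law}_{\Psi'}(\mathcal R\mid\xi)\big)\le C\,\E\sum_{h\in\mathcal H}|(\Psi-\Psi')^*h|^2 .
\]
\end{lemma}

\begin{proof}
The marginal laws of $\xi$ and of $\mathcal R$ do not depend on $\Psi$. We may therefore compare the laws of $\xi$ given $\mathcal R$ instead. Let $\Pi$ be the projection on the span of $\mathcal H$. Given $\mathcal R$, the unread coefficients remain independent standard normals. So $\xi$ is Gaussian with mean $\sum_{\mathcal H}(\int h\,dZ)\Psi^*h$ and covariance ${\rm Id}-\Psi^*\Pi\Psi\ge1-s$.

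The relative entropy is at most $C$ times the squared difference of the means plus the squared Hilbert--Schmidt distance of the covariances. The first term has expectation $\E\sum_{\mathcal H}|(\Psi-\Psi')^*h|^2$, by orthogonality of martingale increments. The second is at most $4\sum_{\mathcal H}|(\Psi-\Psi')^*h|^2$.
\end{proof}

The third is a crude bound for exceptional events.

\begin{lemma}\label{crude}
(a) From any state at time $t_0$, the joint density for neuron $i_j$ to have its first spike after $t_{j-1}$ at $t_j$, for $j=1,\dots,n$, is at most $\prod_jC/(t_j-t_{j-1})$.

(b) Fix a grid containing $0$, with mesh at least $N^{-C}$. For each spike let $g$ be the time since the latest earlier spike or grid point. For $C'$ large, $\E\sum_{\rm spikes}\log_+(N^{-C'}/g)\le1$.
\end{lemma}

\begin{proof}
Part (a) follows from the strong Markov property and Lemma~\ref{fp}(a). For (b), use the bounded firing rate and (G1). The expected number of spikes with $g\le u$ is at most $N^Cu+CN^2u^{(1-s)/(1+s)}$. Integrate against $du/u$.
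\end{proof}

For a dyadic subinterval $I$ of $[0,T]$, let $t_I$ be its left endpoint, $m(I)$ its generation and $S_I$ the average of $S$ on it. Put $\rho_I=\ell\sqrt{|I|}$. The \emph{top} intervals have generation $m_0$ and length $h_0\asymp N^{-1/2}$.

\step{A. Neurons that have just been released}
After a release at time $u$, call a neuron \emph{hidden} until the first multiple of $h_0$ beyond $u+N^{-1/4}$. Modify the system so that a hidden neuron cannot fire, and is discarded if it ends this period at or below $d/2$. Neurons which are not refractory, hidden or discarded are \emph{tracked}.

Let $\mathcal B$ be the event that some hidden neuron reaches $d/2$. Then $\Prob(\mathcal B)\le e^{-N^c}$, and off $\mathcal B$ the modified output $Y'$ equals $Y$. Conditioning on $\mathcal B$ and its complement gives
\[
I(S;Y)\le I(S;Y')+2\log2+\Prob(\mathcal B)\,I(S;Y\mid\mathcal B).
\]
For the last term, use a reference law with a geometric number of spikes, uniform labels and uniform times. Lemma~\ref{crude} bounds that term by $CN\Lambda\Prob(\mathcal B)+C$. It thus suffices to treat $Y'$.

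Lemma~\ref{crude} holds for the modified system with the same proof. Counts of size $N^{O(1)}$ have the same expectations in both systems up to $o(1)$, so we estimate them in the original one.

\step{B. An adaptive partition of time}
A tracked neuron is \emph{near} at $I$ if $X_i(t_I)\le\rho_I$, and \emph{far} otherwise. Let $n_I$ be the number of near neurons and put $K=\Lambda^3$. Starting from the top intervals, halve $I$ whenever $n_I>K$ and $|I|>N^{-C_0}$. Call the resulting intervals \emph{leaves}. A leaf is determined by the earlier leaves and the tracked positions at its left endpoint.

There are $O(\Lambda)$ generations, and $\E n_I\le CN\ell^2|I|$. Hence
\begin{equation}\label{leaves}
\E\,\#\{\text{leaves}\}\le CN\ell^2/\Lambda^2 .
\end{equation}
A cost of $O(\Lambda)$ per leaf is therefore negligible. By (G1), for $C_0$ large the expected number of leaves with $n_J>K$ is at most $N^{-3}$.

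Put $k_1=\lceil C_1\ell\rceil$, with $C_1$ large, and $k_2=k_1+\lceil3\ell\rceil$. The dyadic subintervals at depth $k_1$ in a leaf $J$ are its \emph{cells}.

For each near neuron, explore its free path on $J$, continued without reset. First read its final value. Then visit dyadic subintervals in depth-first order, left before right, starting with $J$:
\begin{itemize}
\item Skip $I$ and its descendants if $X(t_I)>\rho_I$ or if a zero has already been found. Otherwise \emph{open} $I$.
\item If an opened $I$ has depth less than $k_2$, read the midpoint value and visit both halves.
\item If it has depth $k_2$, read the whole path on $I$ and look for a zero.
\end{itemize}
This procedure reads Haar coefficients of $dZ_i$, as in Lemma~\ref{read}.

Call the neuron \emph{calm} if its oscillation on every $I$ of depth at most $k_2$ is less than $\rho_I$. This fails with probability at most $2^{k_2}Ce^{-c\ell^2}$, which is smaller than every power of $1/\Lambda$. For a calm neuron, every interval containing its first zero is opened. Its spike time is therefore found exactly. Also, whenever it opens $I$, it has not yet fired in $J$ and is near at $I$.

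Call $J$ \emph{good} if $n_J\le K$, all near neurons are calm, no cell is opened by two of them, and no far neuron fires in $J$. Otherwise $J$ is \emph{bad}. Writing $F_J$ for the number of spikes in $J$, we claim that
\begin{equation}\label{bad}
\E\sum_{J\ \rm bad}(1+F_J)\le CN/\Lambda^2 .
\end{equation}

Sum Lemma~\ref{fp}(d) over all generations. The expected number of spikes of far neurons is at most $CN\Lambda\ell^2e^{-c\ell^2}$. The expected number of leaves with a neuron below $\Lambda^{-10}\sqrt{|J|}$ at $t_J$ is at most $CN\Lambda^{-19}$.

Consider any other leaf with $n_J\le K$. By Lemma~\ref{fp}(a), each near neuron has spike density at most $C\Lambda^{20}/|J|$. A neuron that is near at a cell $E$ fires within time $\rho_E^2$ with probability at least $c$. So a given neuron is near at $E$ with probability at most $C\ell^22^{-k_1}\Lambda^{20}$. By (G1), two calm neurons open a common cell with probability at most
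\[
K^22^{k_1}\big(C\ell^22^{-k_1}\Lambda^{20}\big)^{2/(1+s)}\le\Lambda^{-10},
\]
if $C_1$ is large. Finally, when $n_J\le K$, the number $F_J$ is at most $K$ plus the number of spikes of far neurons. These estimates and (\ref{leaves}) prove (\ref{bad}).

\step{C. The description and its reference law}
The description lists, in time order, one message for each leaf and the position of each neuron at the end of each hidden period. It will determine $Y'$ and all tracked positions at the ends of leaves. We apply the chain rule. The noise in a leaf is independent of everything listed before it.

\emph{Common items.} Each message states whether $J$ is good. It also gives $\tilde S$ and $\tilde\omega$, obtained by rounding down $S_J$ and $|J|^{-1/2}\int_Jdw$ to multiples of $N^{-4}$. The law $Q$ assigns these items probability at least $cN^{-8}e^{-|\tilde\omega|}$.

When a message lists the final position of a neuron, $Q$ uses the Gaussian density with mean $X_i(t_J)+\int_Jb+\tilde\omega\sqrt{|J|}$ and variance $(1-\tilde S)|J|$, independently for different neurons. The true density of the free endpoint given $w$ exceeds this by a factor at most $\exp[CN^{-4}(1+x^2)]$, where $x$ is the standardized value. All these items cost $O(\Lambda)$ per leaf in expectation.

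\emph{Hidden periods.} For the position at the end of a hidden period, $Q$ uses a Gaussian law. Its mean and variance are computed from the release position, from $b$, and from the values $\tilde S,\tilde\omega$ of the leaves contained in that period.

Given $w$ and the earlier description, the true positions are independent Gaussians with variances of order $N^{-1/4}$. Apart from rounding, $Q$ misses only an initial stretch of length at most $h_0$. By convexity of relative entropy, the expected cost is $O(h_0N^{1/4})$ per release. The total $O(N^{3/4})$ is negligible.

\emph{Bad leaves.} The message lists the labelled spikes and the final positions of the tracked neurons that do not fire. For the spikes, $Q$ uses a geometric number, uniform labels and uniform times. To bound the true density from above, drop the requirement that the other neurons survive. Their free endpoints are independent of the firing neurons given $w$.

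By Lemma~\ref{crude}(a), the extra log-likelihood ratio is at most $C(1+F_J)\Lambda+\sum\log_+(N^{-C'}/g)$, with the grid of the finest leaves. This is negligible in total, by (\ref{bad}) and Lemma~\ref{crude}(b).

\emph{Good leaves.} For each cell $E$ put $\xi_E=(\int_ES)^{-1/2}\int_Edw$. If $S_E=0$, use an auxiliary standard normal. The message lists $\xi$, the exploration records of the near neurons, and the final positions of the far neurons. Under $Q$, the vector $\xi$ is standard normal. Given $\xi$, the records are independent, with the laws they would have if $S$ were equal to $\tilde S$ on $J$.

Let $P^\circ$ be the law of such a message when the records are independent given $\xi$, each with its true conditional law. The true law restricted to the good event is dominated by $P^\circ$. Indeed, given $\xi$, the pieces of $w$ in different cells are independent, and their total increments are known. Explore the neurons one at a time, and use a fresh conditional copy of a piece whenever its cell has already been opened. This produces $P^\circ$, and changes nothing on the good event.

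Since $\int\log_+(dP^\circ/dQ)\,dP^\circ\le D(P^\circ\|Q)+1$, it remains to bound the cost of the records one neuron at a time.

\step{D. The cost of a record}
Apply Lemma~\ref{read}. The columns of $\Psi$ and $\Psi'$ are
\[
\frac{S\,1_E}{(\int_ES)^{1/2}}\qquad\text{and}\qquad\frac{\sqrt{\tilde S}\,1_E}{\sqrt{|E|}},
\]
with $0/0=0$. Both operators have norm at most $\sqrt s$.

Write $S_I\pm\Delta_I$ for the averages of $S$ on the halves of $I$. Define $e_m=\Delta_I^2/S_I$ on each interval $I$ of generation $m$. There are three kinds of reading.

(i) A midpoint at depth less than $k_1$ costs at most $C$ times the average of $(\sqrt{S_E}-\sqrt{\tilde S})^2$ over the cells $E\subset I$. The same holds for the final value, with $I=J$.

(ii) A midpoint of $I\subset E$ costs at most $C|I|\Delta_I^2/(|E|S_E)\le C\Delta_I^2/S_I$.

(iii) The whole path on $I\subset E$, at depth $k_2$, costs at most $C\int_IS/\int_ES$.

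Each reading costs at most $C$. Neurons that are not calm therefore make a negligible contribution. So do the $O(\sqrt N)$ leaves that are top intervals.

For (iii), sum over all dyadic $I$ in the $O(\Lambda)$ relevant generations, using $\E n_I\le CN\ell^2|I|$. The total is at most $CN\ell^2\Lambda\,2^{k_1-k_2}$, which is negligible.

For (i) and (ii), note that $|\sqrt{S_I\pm\Delta_I}-\sqrt{S_I}|^2\le\Delta_I^2/S_I$. By the Cauchy--Schwarz inequality, opening $I$ costs at most
\begin{equation}\label{cost}
CN^{-4}+\frac{C\ell}{|I|}\sum_{m\ge m_0,\ |m-m(I)|\le k_2}\int_Ie_m .
\end{equation}

\step{E. How often an interval is opened}
Fix $I$. Let $\mathcal O_I$ be the event that neuron $1$ is near at $I$, and that $I$ has depth at most $k_2$ in a leaf $J$ which is not a top interval and has $n_J\le K$. We claim that
\begin{equation}\label{open}
\Prob(\mathcal O_I)\le\frac{C\ell^3|I|}{\sqrt{1+A(t_I)}} .
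\end{equation}
Put $G_I=\Prob(X_1(t_I)\le\rho_I\mid w)$. There are at most $k_2+1$ candidates for $J$. On $\mathcal O_I$, the parent $J^+$ of the leaf has $n_{J^+}>K$. Fix a candidate, and let $C_2$ be large.

If $NG_I<\Lambda^{-C_2}$, some other neuron must be near at $J^+$. This case has probability at most
\[
\E[G_I\,NG_{J^+};\ NG_I<\Lambda^{-C_2}]\le\Lambda^{-C_2}\E G_{J^+}\le\rho_I^2\Lambda^{-2}.
\]
The case $G_I>2G_J$ has probability at most
\[
2\,\E(G_I-G_J)_+\le2\,\Prob\big(X_1(t_J)>\rho_J,\ X_1(t_I)\le\rho_I\big)\le C\rho_J^2e^{-c\ell^2}\le\rho_I^2\Lambda^{-2}.
\]
If $NG_I>\Lambda^{C_2}$ and $G_I\le2G_J$, a binomial tail bound shows that $n_J\le K$ has probability at most $e^{-\Lambda}$, given $w$ and neuron $1$.

In the remaining case, $\log G_I$ lies in a fixed interval of length $2C_2\ell$, and Lemma~\ref{anti} applies. Since $A\le\Lambda$, these bounds prove (\ref{open}).

\step{F. Summation over scales}
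The function $A$ varies by $o(1)$ on a top interval $U$. By (\ref{cost}) and (\ref{open}), the total cost is, up to negligible terms, at most
\begin{equation}\label{total}
CN\ell^5\sum_{U\ \rm top}\frac1{\sqrt{1+A(t_U)}}\sum_{m\ge m_0}\int_Ue_m .
\end{equation}
For $\psi(x)=x\log x$ and $|\Delta|\le x$, we have $\psi(x+\Delta)+\psi(x-\Delta)-2\psi(x)\ge\Delta^2/x$. Telescoping over generations gives
\[
\sum_{m\ge m_0}\int_Ue_m\le2|U|\,S_U\log\frac1{S_U}\le2|U|\Big(\ell S_U+\frac1\Lambda\Big).
\]
So (\ref{total}) is at most $CN\ell^6\int_0^TS(1+A)^{-1/2}dt$ plus a negligible term.

Let $\sigma_h(t)=h^{-1}\int_{t-h}^tS$. Fubini's theorem gives $\int_{u_1}^{u_0}\sigma_h\,dh/h\le1+A$. The measure $dh/h$ has mass $\Lambda/10$ on this range. By Jensen's inequality,
\[
(1+A)^{-1/2}\le\Big(\frac{10}\Lambda\Big)^{3/2}\int_{u_1}^{u_0}\sigma_h^{-1/2}\,\frac{dh}h .
\]
On any interval $[a,a+h]$ we have $\sigma_h(t)\ge h^{-1}\int_a^tS$. Hence
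\[
\int_a^{a+h}S\,\sigma_h^{-1/2}dt\le2\Big(h\int_a^{a+h}S\Big)^{1/2}\le2h .
\]
It follows that $\int_0^TS(1+A)^{-1/2}dt\le C/\sqrt\Lambda$.

The relative entropy of the description with respect to $Q$ is thus at most $CN\ell^6/\sqrt\Lambda$, uniformly in $S$. This completes the proof of Theorem~\ref{thm3}. \qed

\subsection{Coexistence of the three inputs}

\begin{corollary}
(a) Independent messages $M_1,M_2,M_3$ can be sent in one trial, through $\mu,\gamma,S$ respectively and in successive windows, so that
\[
I(M_1;Y)\ge c\sqrt N,\quad I(M_2;Y\mid M_1)\ge cN,\quad I(M_3;Y\mid M_1,M_2)\ge\frac{cN}{\sqrt{\log N}}.
\]
The switching times of $S$ may depend on the earlier messages.

(b) If $\gamma$ and $S$ are fixed and $S\ge s_0>0$ throughout, then for every $N$
\[
I(\mu;Y)\le\frac{T(\mu_+-\mu_-)^2}{8\gamma_-s_0}.
\]
\end{corollary}

\begin{proof}
Each lower-bound construction works in any window bounded away from $0$, uniformly in the earlier input. For the mean, $S$ must have been zero so far. This proves (a). For (b), a change of $\mu$ in (\ref{model}) is a shift of $W_0$. Apply the Cameron--Martin formula with the reference input $(\mu_++\mu_-)/2$.
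\end{proof}

\section{Discussion}

\subsection{Relation to earlier work}

For a fixed scalar stimulus and independent neurons, information grows like $\frac12\log N$ \cite{Nadal}. The powers of $N$ found here arise because a larger ensemble resolves faster signals. Capacities of single spiking neurons under prescribed coding schemes were studied in \cite{Ikeda,Kostal}.

The order $\sqrt N$ is what the linear response of \cite{Brunel,Lindner} suggests. Theorem~\ref{thm1} shows that no bounded nonlinear modulation improves on it. Theorem~\ref{thm2} turns the instantaneous response to variance \cite{Lindner,Silberberg} into a sharp bound. Its two-level code and the inequality (\ref{kappa}) come from the theory of the Poisson channel \cite{Kabanov,Davis}. The covering argument used for both upper bounds is standard \cite{YB}. Part (b) of the corollary is the familiar saturation by correlated noise \cite{Zohary,Moreno}.

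We know of no earlier determination of the growth of the synchrony capacity. The closest mathematical results concern the law of a hitting time given a common Brownian noise. Krylov \cite{Krylov} proved its singularity for a range of noise ratios, and Benjamini and Shamov \cite{BS} proved it for a half-line and all ratios. Taillefumier and Magnasco \cite{TM} discussed the significance of such rough firing laws for neural coding. The Bessel description of the path before a spike, used in Appendix B, also underlies \cite{BS}. Inequality (\ref{eta}) and Lemma~\ref{anti} measure this roughness at finite $N$, for arbitrary time-dependent synchrony, and Theorem~\ref{thm3} gives its price in information.

\subsection{Scope of the results}

The upper bounds allow the receiver to know which neuron fired. The lower bounds need only the pooled spike train, provided that the window of Section~\ref{lower} ends before the original time $\tau_r$, so that all its spikes are first spikes.

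The input may vary arbitrarily fast, and spike times are exact. A synaptic filter or a limited timing precision would introduce a further time scale, which we have not treated. Recurrent coupling and the rate model of \cite{Hasegawa} are also not covered. We have not determined the leading constant in Theorem~\ref{thm1}, or whether the factor $(\log\log N)^6$ in Theorem~\ref{thm3} can be removed.

\section{Conclusion}

In the uncoupled white-noise IF ensemble, mean, fluctuation and synchrony can carry independent messages, as proposed for rate neurons in \cite{Hasegawa}. Their capacities have three different orders. Under independent noise, the mean conveys of order $\sqrt N$ nats and the fluctuation a fixed amount per spike. Synchrony bounded away from one conveys $N/\sqrt{\log N}$ nats, up to a power of $\log\log N$, without changing the statistics of any single neuron.

\section*{Appendix A: First-passage estimates}

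\emph{Proof of Lemma~\ref{fp}.} For continuously differentiable $B$, the density satisfies \cite{Peskir}
\[
f(t)=F(t)-\int_0^tL(t,u)f(u)\,du ,
\]
where $F(t)=k(x+B(t),t)$ and $L(t,u)=k(B(t)-B(u),t-u)$. The estimates below use only the Lipschitz constant of $B$, so they pass to Lipschitz $B$ by mollification.

We have $|L(t,u)|\le C(t-u)^{-1/2}$, and by iteration the resolvent kernel obeys the same bound. Also
\[
|F(u)|\le C(xu^{-3/2}+u^{-1/2})e^{-0.45x^2/u}.
\]
Splitting the convolution at $u=t/2$ gives (a).

Now let $c\le x\le C$. For each fixed $j\ge0$ and $u<t$, we have $u^{-j}k(x,u)\le Ct^{-j}k(x,t)$. Since $|F|\le Ck(x,\cdot)$, we get $f\le Ck(x,\cdot)$ and $|f(t)-F(t)|\le C\sqrt t\,k(x,t)$. This gives the lower bound in (b) for $t\le t_0$, with $t_0$ small. For later $t$, apply the Markov property at $t-t_0$. At that time the path has survived and lies in $[c,C]$ with probability at least $c$.

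Next, $|F'(t)|\le Ct^{-2}k(x,t)$. With $h=t-u$,
\[
|L(t+\delta,u)-L(t,u)|\le C\min(h,\delta)\,h^{-3/2}.
\]
The right side has integral $O(\sqrt\delta)$, which gives the rest of (b). Replacing $B$ by $\bar B$ changes $L$ by at most the same expression, and changes $F$ by at most $C\delta t^{-1}k(x,t)$. Subtracting the two equations gives (c).

For (d), the rate is bounded by (a), since a neuron has at most $C$ releases, all at distance at least $d$. A neuron at or below a small $x$ fires within time $x^2$ with probability at least $c$. So $\Prob(X(t)\le x)\le Cx^2$.

For the density at $x$, condition at time $t-x^2$ and use the free Gaussian kernel. This gives the bound $Cx^{-1}\sum_l(lx)^2e^{-cl^2}\le Cx$. Paths started or released after $t-x^2$ contribute less than $Cx$.

Finally, (b) and the upper bound just proved give, for any $M\ge1$,
\begin{align*}
ch&\le\Prob(\text{first spike in }(t,t+h])\\
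&\le\Prob(\text{no spike before }t,\ X(t)\le M\sqrt h)+Ch\sum_{l\ge M}l^2e^{-cl^2}.
\end{align*}
Taking $M$ large proves the last claim. \qed

\medskip\noindent
\emph{Proof of Lemma~\ref{stab}.} Let $\phi$ be the clock. After a release at $u$, the density of the next spike in the original time is
\[
p(t\mid u)=e^{2\lambda t}\gamma(t)\,f(\phi(t)-\phi(u)),
\]
with starting point $e^{\lambda u}d$. For the two inputs, the clocks and the functions $B$ differ by $O(\delta)$. Lemma~\ref{fp}(b,c) shows that the logarithms of $p/\gamma$ differ by at most $C\sqrt\delta\,(t-u)^{-2}$. When this bound is not small, it follows from $f\asymp k$ alone. The probabilities of no further spike are at least $c$ and differ by $O(\sqrt\delta)$.

The likelihood is a product of at most $C$ such factors. All negative moments of $t-u$ are bounded, by Lemma~\ref{fp}(a). Hence $\E_PR^2\le C\delta$. If the clocks agree, $f\asymp k$ gives $|R|\le C$.

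The rate is $p(t\mid0)$ plus the integral of $p(t\mid u)$ against the expected release measure, whose mass is bounded. Lemma~\ref{fp}(b) therefore gives the claim about $\varrho$. \qed

\section*{Appendix B: Proof of Lemma~\ref{anti}}

Write $A=A(t)$, $Z=Z_1$ and $\mathcal A=\{X_1(t)\le\rho\}$. Since $\Prob(\mathcal A)\le C\rho^2$, we may assume $A\ge1$. We may also assume $t\ge u_0$, since otherwise $\Prob(\mathcal A)\le e^{-N^c}$. Regard $G$ as a function of the continuous path $w$.

Put $\chi(t-u)=-u^{-1/2}$ for $u_1\le u\le u_0$, and $\chi=0$ elsewhere. Then $\int S\chi^2=A$. Let $A'=\int S\chi^2/(1-S)$, so that $A\le A'\le CA$.

\emph{Shifting the common noise.} Adding $\delta\int S\chi$ to $w$ has the same effect on neuron $1$ as a shift of $W_1$. The Cameron--Martin formula and Jensen's inequality give
\begin{equation}\label{shift}
\log G\Big(w+\delta\!\int\! S\chi\Big)\ge\log G(w)+\delta\,\bar V(w)-\tfrac12\delta^2A',
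\end{equation}
where
\[
V=\int\frac{S\chi}{\sqrt{1-S}}\,dW_1,\qquad \bar V(w)=\E[V\mid w,\mathcal A].
\]
The Brownian motion $Z^\perp=\int\sqrt{1-S}\,dW_0-\int\sqrt S\,dW_1$ is independent of $Z$. Adding $\delta\int\chi\sqrt{S/(1-S)}$ to $Z^\perp$ produces the above shift of $w$ and leaves $Z$, and hence $\mathcal A$, unchanged.

Condition on $Z$ and on the part of $Z^\perp$ orthogonal to this direction. The remaining coordinate $\delta$ is normal with variance $1/A'$. For a constant $c_1>0$, consider the set of $\delta$ for which $\log G\in[y,y+\beta]$ and $\bar V\ge c_1A$. By (\ref{shift}), two of its points are either within $2\beta/(c_1A)$ of each other or more than $c_1A/A'\ge c$ apart. Its Gaussian measure is therefore at most $C\beta/\sqrt A$. Hence
\[
\E[G;\ y\le\log G\le y+\beta,\ \bar V\ge c_1A]\le C\beta\rho^2/\sqrt A .
\]

\emph{The slope is large.} It remains to show that $\E[G;\bar V<c_1A]\le C\rho^2/A$ for some $c_1$. By conditional Jensen and Markov's inequality, it suffices to prove
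\begin{equation}\label{slope}
\E[(2c_1A-V)_+^2;\ \mathcal A]\le CA\rho^2 .
\end{equation}
The variable $V$ is $\int S\chi\,dZ$ plus a centered Gaussian variable of variance at most $CA$, independent of $Z$. So we may replace $V$ by $\int S\chi\,dZ$.

Discard the paths in $\mathcal A$ that are above a small constant at time $t-u_0$, or are refractory at some time in $[t-u_0,t]$. Discard also those whose Girsanov density for the drift on this interval exceeds $2$. The discarded paths have probability at most $e^{-N^c}$, and contribute less than $\rho^2$ to (\ref{slope}).

By Lemma~\ref{fp}(d), the law of the remaining paths on $[t-u_0,t]$ is at most $C\nu$. Here $\nu$ starts a driftless Brownian motion with the measure $x\,dx$, and retains the paths that stay positive and end in $(0,\rho]$. The killed heat kernel is symmetric and preserves the function $x$. So $\nu$ has mass $\rho^2/2$, and under normalized $\nu$ the reversed path $R_u=X(t-u)$ is a three-dimensional Bessel process started in $(0,\rho]$.

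Up to a deterministic term $o(1)$ from the drift, our variable is
\[
\int_{u_1}^{u_0}S(t-u)\,u^{-1/2}\,dR_u .
\]
Its mean is $\int_{u_1}^{u_0} S(t-u)u^{-1/2}\E[R_u^{-1}]\,du$. Since $\rho^2\le u_1$, this is at least $3c_1A$ for a suitable $c_1$.

The retained set of paths is convex and the weight $x$ is log-concave. After integration over the starting point, the increments thus have a log-concave density with respect to Wiener measure, by Pr\'ekopa's theorem on marginals (see \cite{BL}). By (G3) the variance is at most $\int S^2\chi^2\le A$. This proves (\ref{slope}). \qed

\section*{Appendix C: Close pairs of spikes}

This is the classical reduction of two correlated Brownian motions to a wedge (see \cite{Metzler}). Rescale space by $\rho$ and time by $\rho^2$. Removing the drift changes the law of the two paths by $O(\rho)$ in total variation, which is negligible for fixed $\varepsilon$.

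A linear map turns the pair into a planar Brownian motion in a wedge of angle $\alpha=\arccos(-s)>\pi/2$. It starts in a fixed compact subset of the interior. In polar coordinates, $\psi=r^{-\pi/\alpha}\sin(\pi\vartheta/\alpha)$ is positive and harmonic in the wedge.

Under the Doob transform by $\psi$, the radius is a Bessel process of index $-\pi/\alpha$. It reaches $0$ at a time with a positive density on $(0,\infty)$. For small $r_0$, it therefore first reaches $r_0$ during $[1.2,1.8]$ with probability at least $c$.

Undo the transform, using $1/\psi\ge r_0^{\pi/\alpha}$ at radius $r_0$. The original motion first reaches this radius during $[1.2,1.8]$, before leaving the wedge, with probability at least $cr_0^{\pi/\alpha}$. For $r_0=c\sqrt\varepsilon$, both coordinates then hit zero within a further time $\varepsilon$ with probability at least $1/2$. This gives the bound $c\varepsilon^{\pi/(2\alpha)}$ used in Section~\ref{lower}.

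\end{document}
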